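# The Resolution Limit of Correspondence-free Associative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*We determine how accurately a mapping can be learned when each unordered group of inputs and outputs is stored as a pair of summed channel vectors. The mapping is real-valued and $s$-Hölder on the $d$-dimensional torus, and there are $T$ groups of $m$ independent uniform inputs. For $N$ quadratic B-spline input channels, $\lambda=m/N$ and $N^C\le T\le e^{c\lambda}$, the minimax error over all learning methods is of order*

$$N^{-s/d}\,(1+\log T/\log\lambda)^{-s},$$

*even without noise or outliers. We also optimize over the channels themselves. Fix the number of output channels, and let $m\to\infty$ with $T\approx m^\alpha$ for a non-integer $\alpha$. The best fixed, continuously differentiable code with $N$ input channels then has error of order $N^{-\lceil\alpha\rceil s/d}$. Under Gaussian noise proportional to the mean channel magnitude, $\lceil\alpha\rceil$ is replaced by $\lfloor\alpha/2\rfloor$.*

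## 1 Introduction

Jonsson and Felsberg [13] learn a mapping from groups of inputs and outputs with unknown correspondences. They encode every point in the *channel representation* [11], add the channel vectors within each group, and fit a linear map between the sums. They report accuracy well below the output channel spacing. They also find that, without noise and outliers, large groups do not slow the learning down.

There appears to be much room for improvement. The encoding of a single point is lossless, and the linear fit uses only second moments of the sums. In this paper, we ask what *any* method can extract from the same sums, and what can be gained from other channels of the same number.

For B-spline channels, little more can be extracted. Until the number of groups is exponential in the number $\lambda$ of points per channel, a resolution $k$ times finer than the input channel spacing costs $\lambda^{\Theta(k)}$ groups. Other codes do much better. For large groups and a fixed number of output channels, the best possible error follows a staircase, and a code made of nested periodic modules attains every step. Theorems 1 and 2 give the precise ranges.

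Most related work lets the learner see the unordered points themselves. One group gives the broken sample problem [1], [12], and many groups are treated in [3], [4], [7]. Bi, Schmitzer and Stier [4] prove parametric rates that are uniform in the group size. Chen, Gentile, Kaplan and Koren [7] show that in agnostic learning a group is worth about one labeled example. Our lower bounds show that this uniformity is lost when the groups are summed in a given number of channels.

Estimation from sums has its own literature. Linton and Whang [14] and Meister [16] treat groups of fixed size, and Buchmann and Grübel [5] treat Poisson sums. The closest idea is due to Duval [9], who shows that a scalar jump distribution can no longer be estimated when the sums grow too fast. The first degree at which two sets of moments differ also plays a role for batched finite tables [6], and moment matching gives a logarithmic rate in noisy uncoupled isotonic regression [17]. To our knowledge, neither the joint dependence of the minimax error on $m$, $N$ and $T$ nor the optimum over codes has been determined before. One difficulty is that our data lie exactly on the graph of a smooth function. Moments must be matched within that class, and all smoothing must come from the other points of the group.

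Sect. 2 states the problem and the estimation method. Sect. 3 treats B-spline channels, and Sect. 4 treats arbitrary codes.

## 2 Learning from Summed Channel Vectors

### 2.1 Notation and Problem Formulation

Let $\mathcal X=(\mathbb R/\mathbb Z)^d$, with distances in the maximum norm, and let $\mathcal Y=[-1,1]$. For $s>0$, the class $\mathcal F$ consists of all $f:\mathcal X\to\mathcal Y$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by 1, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1.

A *code* maps points to non-negative vectors whose entries, the *channels*, sum to one. Given an input code $\mathbf a$ with $N$ channels and an output code $\mathbf u$ with $M$ channels, the learner observes

$$\bar{\mathbf a}_t=\sum_{i=1}^m\mathbf a(x_{t,i}),\qquad \bar{\mathbf u}_t=\sum_{i=1}^m\mathbf u(f(x_{t,i})),\qquad t=1,\dots,T, \tag{1}$$

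where the $x_{t,i}$ are independent and uniform on $\mathcal X$. We call $\lambda=m/N$ the *load*.

At *noise level* $\nu\in[0,1]$, independent centered Gaussian noise is added to every entry in (1). Its standard deviation is $\nu$ times the mean channel magnitude, that is, $\nu m/N$ for inputs and $\nu m/M$ for outputs. The noise experiment in [13] corresponds to $\nu=0.01$.

We study the minimax error

$$R=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathrm E\|\hat f-f\|_p .$$

Lower bounds are proved for $p=1$ and upper bounds for $p=\infty$, so the results hold for all $1\le p\le\infty$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $d$ and $s$. The symbol $\asymp$ means equality up to such constants.

### 2.2 Channel Representations

The *standard input code* has $N=n^d$ channels, where $n\ge11$. Divide $\mathcal X$ into *cells* of side $1/n$, and center a tensor-product quadratic B-spline on each cell. Each channel covers $3^d$ cells. In one dimension, with a coordinate $\zeta\in[-1,1]$ on a cell, the three active channels are

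$$(1-\zeta)^2/8,\qquad (3-\zeta^2)/4,\qquad (1+\zeta)^2/8. \tag{2}$$

The *standard output code* consists of the $M\ge3$ uniform quadratic B-splines for a division of $\mathcal Y$ into $M-2$ equal intervals. Their centers $\xi_j$ lie in $[-2,2]$, and $\sum_j\xi_ju_j(y)=y$. Hence

$$S_t=\frac1m\sum_j\xi_j\bar u_{t,j}$$

is the mean output of group $t$, plus noise of variance at most $4\nu^2/M$. In particular, $\mathrm E S_t^2\le3$. All our upper bounds use this output code.

### 2.3 Solution Method

We estimate local averages of $f$ and then choose a smooth function that fits them.

**Lemma 1** *Let $\kappa_1,\dots,\kappa_J$ be probability densities on $\mathcal X$. Suppose that for every $x$, one of them has mass at least $3/4$ within distance $\rho$ of $x$. If each $\int f\kappa_j$ can be estimated with RMS error at most $\eta$, uniformly over $\mathcal F$, then $R\le C(\rho^s+\sqrt J\,\eta)$.*

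*Proof.* Let $\Delta$ be the largest of the $J$ errors, so that $\mathrm E\Delta\le\sqrt J\eta$. From a finite $\rho^s$-net of $\mathcal F$ in the supremum norm, choose $\hat f$ to minimize the largest discrepancy from the estimates. Then $g=\hat f-f$ satisfies $|\int g\kappa_j|\le2\Delta+\rho^s$ for all $j$.

Let $A=\|g\|_\infty=|g(x)|$. Within distance $\rho$ of $x$, the function $g$ changes by at most $C\rho^s$ if $s\le1$. If $s>1$, it changes by at most $C\rho A^{1-1/s}$, by the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/s}\|g\|_{C^s}^{1/s}$. Thus either $A\le C\rho^s$, or the change is at most $A/2$. In the latter case, some $j$ has $|\int g\kappa_j|\ge\frac34\cdot\frac A2-\frac A4=\frac A8$. ∎

The averages are obtained from characteristic functions, as is usual for aggregated data [14]. Put $\phi(\omega)=\int e^{\mathrm i\omega\cdot\mathbf a(x)}dx$. By independence,

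$$\mathrm E\big[S_te^{\mathrm i\omega\cdot\bar{\mathbf a}_t}\big]=e^{-\nu^2\lambda^2|\omega|^2/2}\,\phi(\omega)^{m-1}\int f(x)\,e^{\mathrm i\omega\cdot\mathbf a(x)}dx .$$

Suppose that a finite sum $\kappa=\sum_\omega c_\omega e^{\mathrm i\omega\cdot\mathbf a}$ is non-negative. Averaging over the groups then estimates $\int f\kappa/\int\kappa$ with RMS error

$$\eta\le\frac{\sqrt3}{\sqrt T\int\kappa}\sum_\omega|c_\omega|\,e^{\nu^2\lambda^2|\omega|^2/2}\,|\phi(\omega)|^{-m}. \tag{3}$$

## 3 Minimax Properties of the Standard Code

### 3.1 The Ordered Problem and the Second Moments

Let $\nu=0$. For $m=1$, the data are exact input-output pairs, and interpolation gives the classical error $O((\log T/T)^{s/d})$ for any $n$.

For arbitrary $m$, we can use the covariance identity that also underlies [7] and [13]:

$$\int fa_j=\mathrm{Cov}(S_t,\bar a_{t,j})+\mathrm E S_t/N .$$

After centering, $\sqrt m\,S_t$ and $\bar a_{t,j}/\sqrt m$ have fourth moments bounded by an absolute constant. The sample covariance and sample mean therefore estimate $\int fa_j$ with RMS error $O(T^{-1/2})$. Lemma 1, with $\kappa_j=Na_j$ and $\rho=2/n$, gives

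$$R\le C\big(n^{-s}+N^{3/2}T^{-1/2}\big)\qquad\text{for every }m. \tag{4}$$

This estimator needs only the matrix $\mathbf H=\frac1T\sum_t\bar{\mathbf u}_t\bar{\mathbf a}_t^{\mathrm T}$ from the normal equations of [13], since the row and column sums of $\mathbf H$ give the sample means.

### 3.2 The Correspondence-free Problem

The following theorem describes what lies beyond (4).

**Theorem 1** *There are constants $c,C>0$ such that the following statements hold.*

*(a) Use the standard codes. Suppose that $\nu=0$ and $N^C\le T\le e^{c\lambda}$, or that $0<\nu\le1$ and $m^C\le T\le e^{c\lambda}$. Then*

$$R\asymp n^{-s}\Big(1+\frac{\log T}{\log\lambda}\Big)^{-s}. \tag{5}$$

*The lower bound remains true if the learner also receives every output exactly, together with the cell containing its input.*

*(b) For the standard codes, $\nu=0$ and $T\ge N^Ce^{C\lambda}$, we have $R\le CT^{-c}$.*

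*(c) Let $\mathcal V$ be a finite-dimensional space of functions that are real-analytic near $[0,1]^d$. Consider any input code with $N=n^d$ channels whose restrictions to each cell, rescaled to $[0,1]^d$, belong to $\mathcal V$. For every output code and $N\le T\le e^{c\lambda}$, we have $R\ge c(n\log T)^{-s}$. Here $c$ also depends on $\mathcal V$.*

We first discuss the consequences. By (4), the group size is harmless down to an error of order $n^{-s}$, in agreement with the experiments in [13]. Below that level it is decisive. In the range of (a), improving the resolution by a large factor $k$ takes $\lambda^{\Theta(k)}$ groups. For $T\ge N^C$, the change from a polynomial rate to (5) occurs at group sizes of order $N\log T$.

In particular, let $\nu=0$, $m\ge N^2$ and $N^C\le T\le m^\alpha$, with $\alpha$ fixed and $m$ large. Then no method improves on the estimator computed from $\mathbf H$ by more than a constant factor. Part (c) shows that a logarithmic barrier also holds for B-splines of other degrees, $\cos^2$ kernels and normalized truncated Gaussians, when their breakpoints lie on the grid.

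### 3.3 Proof of Theorem 1: Lower Bounds

We construct two mappings by moving identical bumps. They have the same output distribution and, conditionally on the output and the cell, the same low-order input moments. The points in the flat part of each cell then hide the higher moments.

The first lemma is a form of the Borsuk–Ulam argument familiar from the theory of widths, see e.g. [8].

**Lemma 2** *If $\Phi:[-1,1]^K\to\mathbb R^L$ is continuous and $L<K$, there is a $\gamma$ with $\Phi(\gamma)=\Phi(-\gamma)$ and $|\gamma_i|=1$ for at least $K-L$ indices.*

*Proof.* The vectors $w=(P(1),\dots,P(K))$, with $P$ a polynomial of degree at most $L$, form a space of dimension $L+1$. Each non-zero $w$ has at most $L$ zero entries. By compactness, there is a $\delta>0$ such that every unit vector in this space has at least $K-L$ entries of modulus at least $\delta$. Clip the entries of $w/\delta$ to $[-1,1]$ to obtain an odd continuous map $\gamma(w)$. Now apply the Borsuk–Ulam theorem to $\Phi(\gamma(w))$ on the unit sphere. ∎

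Let $\mathcal P_k$ be the polynomials of degree less than $k$ in each of $d$ variables. The *left half* of $[0,1]^d$ is $\{z_1<1/2\}$. We write TV for the total variation distance between laws. The next proof starts with the splitting used for central limit theorems in total variation [2].

**Lemma 3** *Let $v:[0,1]^d\to\mathbb R^D$ be real-analytic near the cube, with $1,v_1,\dots,v_D$ linearly independent. Let $W$ be the sum of $v$ over $\ell$ independent uniform points of the left half. Let $Z^\pm$ be random points of the cube, independent of $W$, with $\mathrm EP(Z^+)=\mathrm EP(Z^-)$ for all $P\in\mathcal P_k$. Then*

$$\mathrm{TV}\big(W+v(Z^+),\,W+v(Z^-)\big)\le Ce^{-c\min(k,\ell)} .$$

*If $v$ is polynomial, the bound improves to $Ce^{-c\min(k\log\ell,\ \ell)}$. The constants depend only on $v$.*

*Proof.* We may assume that $\ell$ is large.

*Step 1.* The partial derivatives of $v$ at interior points of the left half span $\mathbb R^D$, since otherwise a non-trivial combination of the $v_i$ would be constant. Thus the sum of $v$ over $D$ points is a submersion somewhere. Its law consequently dominates a positive multiple of the uniform law on some cube $I\subset\mathbb R^D$.

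Divide the summands of $W$ into blocks of $D$. Each block sum can be drawn from this uniform law with a fixed positive probability, and from a remainder law otherwise. By a Chernoff bound, up to an error $Ce^{-c\ell}$ in TV, we have $W=W_0+W_1$ with independent terms, where $W_0$ is a sum of $\ell'=\lfloor c\ell\rfloor$ uniform vectors on $I$. Adding an independent vector cannot increase TV, so it suffices to treat $W_0$.

*Step 2.* For $b\ge2$, a sum of $b$ uniform variables on a fixed interval has a unimodal Lipschitz density with maximum $O(b^{-1/2})$. Its derivative therefore has $L^1$ norm $O(b^{-1/2})$. Let $1\le j\le\ell'/2$, and split $W_0$ into $j$ nearly equal blocks. Placing at most one derivative on each block shows that the density $p_0$ of $W_0$ satisfies

$$\|\partial^\beta p_0\|_1\le\big(C\sqrt{j/\ell'}\big)^{|\beta|},\qquad|\beta|\le j .$$

For $V$ independent of $W_0$, the density of $W_0+V$ is $\mathrm Ep_0(\cdot-V)$. Taylor's formula in $L^1$, together with $j!\ge(j/e)^j$, gives for any such vectors $V_\pm$

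$$\mathrm{TV}(W_0+V_+,W_0+V_-)\le\sum_{|\beta|<j}\frac{C^{|\beta|}}{\beta!}\big|\mathrm EV_+^\beta-\mathrm EV_-^\beta\big|+\Big(\frac C{\sqrt{\ell'}}\Big)^j\big(\mathrm E|V_+|^j+\mathrm E|V_-|^j\big). \tag{6}$$

*Step 3.* Take $V_\pm=v(Z^\pm)$. These are bounded, so the last term of (6) is at most $\ell^{-j/4}$ for large $\ell$. If $v$ is polynomial of degree $q$, choose $j=\min(\lceil k/q\rceil,\lfloor\ell'/2\rfloor)$. Then $v^\beta\in\mathcal P_k$ for $|\beta|<j$, and the sum vanishes.

In the analytic case, choose $j=\lfloor\ell'/2\rfloor$. The coordinates of $v$ extend holomorphically to a product of Bernstein ellipses, where they are bounded by some $B$. Truncating the Chebyshev series approximates $v^\beta$ by an element of $\mathcal P_k$ within $CB^{|\beta|}e^{-ck}$. The sum in (6) is then at most $Ce^{-ck}\sum_\beta(CB)^{|\beta|}/\beta!=O(e^{-ck})$. ∎

*The two mappings.* Fix an integer $k\ge1$ and put $h=1/(4k)$. Divide the right half of $[0,1]^d$ into $K=(4k)^d/2$ cubes of side $h$, with centers $o_i$. For $\gamma\in[-1,1]^K$, define

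$$z_i^\pm=o_i\pm\tfrac h4\gamma_i\,(1,0,\dots,0).$$

Since $\dim\mathcal P_k=k^d\le K/2$, Lemma 2 gives a $\gamma$ with at least $K/2$ entries of modulus one such that $\sum_iP(z_i^+)=\sum_iP(z_i^-)$ for all $P\in\mathcal P_k$. The space $\mathcal P_k$ is translation invariant, so

$$\sum_iP(z_i^++w)=\sum_iP(z_i^-+w)\qquad\text{for all }w\text{ and all }P\in\mathcal P_k. \tag{7}$$

Fix a smooth non-zero bump $\psi\ge0$ supported in $(-1/8,1/8)^d$. On every cell, in the local coordinate $z\in[0,1]^d$, set

$$f^\pm=c\,(h/n)^s\sum_i\psi\big((z-z_i^\pm)/h\big).$$

Each bump stays inside its own small cube, so $f^\pm\in\mathcal F$ for small $c$. When $|\gamma_i|=1$, the two versions of bump $i$ have disjoint supports. Hence

$$\|f^+-f^-\|_1\ge c\,(nk)^{-s}. \tag{8}$$

*Indistinguishability.* The *type* of an input consists of its cell and one of three labels:

- "left", if $z$ lies in the left half;
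- the offset $w$, if $z=z_i^\pm+w$ for some $i$ and some $w\in(-h/8,h/8)^d$;
- "rest", otherwise.

The type has the same law under both signs, and the output is the same function of the type. Given the type, every $P\in\mathcal P_k$ has the same expectation under both signs. This is immediate for "left", is (7) for an offset, and follows by subtraction for "rest".

Choose $v$ such that $1,v_1,\dots,v_D$ is a basis of $\mathcal P_3$ in part (a), or of $\mathcal V+\mathcal P_3$ in part (c). Reveal all types and, for every group and cell, the sum of $v(z)$ over the inputs in that cell. These data determine (1), all outputs and their input cells. The learner can simulate any noise.

The number of "left" points in a given group and cell is binomial with mean $\lambda/2$. All these numbers are at least $\lambda/4$, except with probability at most $NTe^{-\lambda/16}$. Condition on types with this property. The points remain independent. Change the conditional laws of the other points from $+$ to $-$ one at a time, as in Lindeberg's method, and apply Lemma 3 to each change. In part (a), the laws of the revealed data satisfy

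$$\mathrm{TV}\le NTe^{-\lambda/16}+CN\lambda T\,e^{-c_1\min(k\log\lambda,\ \lambda)}. \tag{9}$$

Let $N\le T\le e^{c\lambda}$ with $c$ small. This forces $\lambda$ to be large. For $k=\lceil C_1(1+\log T/\log\lambda)\rceil$ with $C_1$ large, (9) is at most $1/2$. Le Cam's inequality

$$R\ge\tfrac12\|f^+-f^-\|_1(1-\mathrm{TV}) \tag{10}$$

and (8) give the lower bound in (a). In part (c), $k\log\lambda$ is replaced by $k$ in (9), and we take $k=\lceil C_1\log(\lambda T)\rceil$. This proves (c) when $T\ge\lambda$.

To cover $T<\lambda$ in (c), we remove the factor $\lambda$ in front of $e^{-ck}$. When $k$ exceeds a constant, we can use Lemma 2 with $L\le 3K/4$ and impose in addition

$$\sum_iv^\beta(z_i^+)=\sum_iv^\beta(z_i^-)\qquad(|\beta|\le1)$$

only at the bump centers, which does not control the other offsets. We therefore use a different comparison, which needs no further conditions on $\gamma$. Assume $T<\lambda$. Up to a further probability $NTe^{-\lambda/3}$, no cell of any group contains more than $2\lambda$ points. Given the types, let $\mu_i^\pm$ be the conditional mean of $v(z)$ for the $i$-th point of a given group and cell, and put $\Gamma=\sum_i(\mu_i^+-\mu_i^-)$.

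By Step 3, $|\mu_i^+-\mu_i^-|\le Ce^{-ck}$. Averaged over the label, this difference is zero, because $z$ is uniform on the cell under both signs. Hence $\mathrm E|\Gamma|\le C\sqrt\lambda\,e^{-ck}$. Now perform the replacements with the *centered* vectors $v(z)-\mu_i^\pm$. Their first moments agree, and their moments of orders two to seven differ by $O(e^{-ck})$. Taylor's formula with $j=8$, retaining the bounds $\|\partial^\beta p_0\|_1=O(\lambda^{-|\beta|/2})$ from Step 2, shows that each replacement costs $O(e^{-ck}/\lambda+\lambda^{-4})$. The remaining shift by $\Gamma$ costs $O(|\Gamma|/\sqrt\lambda+e^{-c\lambda})$. Altogether,

$$\mathrm{TV}\le CNT\big(e^{-ck}+\lambda^{-3}\big).$$

Since $NT\le T^2<\lambda^2$, this is at most $1/2$ for $k=\lceil C_1\log T\rceil$ and large $\lambda$. This completes (c). ∎

### 3.4 Proof of Theorem 1: Upper Bounds

We construct kernels of width $O(1/(nk))$ to which (3) applies. Let

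$$Q(\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^8 .$$

This power of the Fejér kernel has degree less than $4k$, and its Fourier coefficients are non-negative with sum one. For $\theta_0\in[0,\pi]$, define a polynomial by $P_{\theta_0}(\cos\theta)=Q(\theta-\theta_0)+Q(\theta+\theta_0)$. The moduli of its Chebyshev coefficients sum to at most 2. On $[0,\pi]$,

$$0\le P_{\theta_0}(\cos\theta)\le C(1+k|\theta-\theta_0|)^{-8},\qquad P_{\theta_0}(\cos\theta)\ge c\ \text{ if }|\theta-\theta_0|\le1/k. \tag{11}$$

Fix a cell, with coordinate $\zeta\in[-1,1]^d$. Among its $3^d$ active channels, let $b_j^\pm$ be the sum of those whose centers have offset $\pm1$ along axis $j$. By (2), $b_j^\pm=(1\pm\zeta_j)^2/8$ on the cell. Outside the cell, at least one of these $2d$ functions vanishes. For $\tau\in(0,1]\cup\{\pi/2\}$, put

$$\kappa=\prod_{j=1}^d\sin(\tau b_j^-)\,\sin(\tau b_j^+)\,P_{\theta_j}\!\Big(\frac{\sin(2\tau(b_j^+-b_j^-))}{\sin\tau}\Big).$$

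This function is non-negative and supported on the cell. We use all cells and all $\theta_j\in\{0,\pi/k,\dots,\pi\}$, so $J=N(k+1)^d$.

*Localization.* In factor $j$, substitute $\cos\theta=\sin(\tau\zeta_j)/\sin\tau$. For $\tau\le1$, the map $\zeta_j\mapsto\cos\theta$ is bi-Lipschitz on $[-1,1]$ with absolute constants. For $\tau=\pi/2$, we have $\theta=\pi(1-\zeta_j)/2$. In both cases, $\zeta_j$ is a Lipschitz function of $\theta$. Up to constants, the factor times $d\zeta_j$ equals

$$\tau^2P_{\theta_j}(\cos\theta)\sin^q\theta\,d\theta,$$

with $q=5$ in the first case and $q=4$ in the second.

Put $B=\sin\theta_j+1/k$. Then $\sin\theta\le B(1+k|\theta-\theta_j|)$ everywhere. Also, $\sin\theta\ge cB$ on an interval of length $1/(2k)$ within distance $1/k$ of $\theta_j$. By (11), the total mass of the factor is at least $c\tau^2B^q/k$. The fraction of this mass with $|\theta-\theta_j|>A/k$ is $O(A^{-2})$. Choosing a large constant $A$ shows that the normalized kernels satisfy Lemma 1, with

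$$\rho=\frac C{nk},\qquad\int\kappa\ge\frac cN\,(\tau^2k^{-6})^d. \tag{12}$$

*Estimation error.* Expand $\kappa=\sum c_\omega e^{\mathrm i\omega\cdot\mathbf a}$. Each $\omega$ is supported on the active channels and has $|\omega|\le C\tau k$. The function $\omega\cdot\mathbf a$ is bounded by $|\omega|$ and vanishes outside $5^d$ cells. Since $n\ge11$,

$$\mathrm{Re}\,\phi(\omega)\ge1-(5/n)^d\min(2,|\omega|^2)\ge\tfrac1{11},\qquad\text{so}\qquad|\phi(\omega)|^{-m}\le e^{C\lambda\min(1,|\omega|^2)}. \tag{13}$$

For (a), we may assume $\lambda\ge2$. Let $k\le\lambda$ and $\tau=1/(k\lambda)$. Then $|\omega|\le C/\lambda$, so the last two factors in (3) are bounded. The coefficients of the Chebyshev polynomial of degree $i$ have absolute sum at most $3^i$. Thus $\sum|c_\omega|\le2^d(6/\tau)^{4dk}$, and (3) and (12) give

$$\sqrt J\,\eta\le N^{3/2}\lambda^{C_2k}T^{-1/2}$$

for a constant $C_2\ge1$. Choose $k=\lfloor\log T/(4C_2\log\lambda)\rfloor$, which is at most $\lambda$. If $k\ge1$, the right side is at most $N^{3/2}T^{-1/4}$. This is $O((nk)^{-s})$, because $T\ge N^C$ and $k=O(\log T)$. Lemma 1 now gives (5). The case $k=0$ is excluded when $T\ge m^C$, and is covered by (4) when $\nu=0$.

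For (b), take $\tau=\pi/2$. The Chebyshev polynomial of degree $i$ maps $\sin x$ to $\cos(i(\pi/2-x))$, so now $\sum|c_\omega|\le2^d$. By (3), (12) and (13),

$$\sqrt J\,\eta\le CN^{3/2}k^{7d}e^{C_3\lambda}T^{-1/2}\le Ck^{7d}T^{-1/4}.$$

Taking $k=\lceil T^{1/(56d)}\rceil$ in Lemma 1 proves (b). ∎

## 4 Asymptotical Properties of Arbitrary Codes

### 4.1 The Best Channels

Products of standard channels stay confined to neighboring cells and produce few new functions. For a general code, there are about $N^r$ products of $r$ channels. The next theorem identifies the largest $r$ that can be used.

**Theorem 2** *Fix $M\ge3$, $\nu\in[0,1]$ and a non-integer $\alpha>0$. Let $T=\lceil m^\alpha\rceil$ and*

$$r=\begin{cases}\lceil\alpha\rceil,&\nu=0,\\ \lfloor\alpha/2\rfloor,&\nu>0.\end{cases}$$

*There are $c,C>0$, depending only on $d,s,\alpha,M$, such that for every fixed $N\ge11^d\max(r,1)$:*

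*(a) Every fixed pair of $C^1$ codes satisfies $\liminf_{m\to\infty}R\ge cN^{-rs/d}$. If $\nu>0$, the codes need only be continuous, and they may depend on $m$.*

*(b) Some fixed pair of $C^1$ codes satisfies $\limsup_{m\to\infty}R\le CN^{-rs/d}$.*

For $r\ge1$, the input code in (b) is explicit. Put $n=\lfloor(N/r)^{1/d}\rfloor$ and $q=\lfloor n/4\rfloor$, and let enc be the standard code with $n^d$ channels. Define

$$\mathbf a(x)=\tfrac1r\big[\mathrm{enc}(x),\ \mathrm{enc}(qx),\ \dots,\ \mathrm{enc}(q^{r-1}x)\big], \tag{14}$$

padded with zeros. Periodic modules of this kind are known from the coding of a single position by grid cells [10], [15]. For all $m$, $T$ and $\nu\in[0,1]$, we will show that (14) gives

$$R\le C\big((8/n)^{rs}+N^{4r}m^rT^{-1/2}\big), \tag{15}$$

where $C$ depends only on $d$ and $s$.

Without noise, the standard code has limiting error of order $N^{-s/d}$ for every $\alpha$, by Theorem 1. It is therefore optimal in order when $\alpha<1$, and suboptimal when $\alpha>1$.

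The gap in the number of groups can be exponential. Take $d=1$, $m=N^3$ and $N$ large. By (15), two modules reach error $O(N^{-2s})$ with $N^{28+4s}$ groups, even with noise. By (5), the standard code needs $\exp(\Omega(N\log N))$ groups for the same error, even without noise.

The case $r=0$ is also informative. In [13], the degradation under relative noise is discussed as a numerical problem. For $\nu>0$ and $\alpha<2$, no method and no continuous code has limiting error below a constant independent of $N$.

Some restriction on the codes is necessary when $\nu=0$. A channel taking the values $(m+1)^{-j}$ on different small cubes stores an arbitrarily fine histogram in the digits of its sum.

### 4.2 Proof of Theorem 2

*Matching moments.* Consider the monomials in $(\mathbf a,\mathbf u)$ of degree at most $r+1$ that contain an output channel. Their number is at most $L=M(N+M+1)^r\le CN^r$. Divide $\mathcal X$ into $K$ equal cubes, with $2L\le K\le2^{d+1}L$. Let $\psi_i$ be $\psi$ rescaled to cube $i$, and put $f_\gamma=cK^{-s/d}\sum_i\gamma_i\psi_i$.

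The integrals of these monomials along $(\mathbf a(x),\mathbf u(f_\gamma(x)))$ are continuous in $\gamma$. Lemma 2 gives smooth functions $f^\pm=f_{\pm\gamma}\in\mathcal F$ with

$$\|f^+-f^-\|_1\ge cN^{-rs/d},$$

such that the vectors $V_\pm=(\mathbf a(x),\mathbf u(f^\pm(x)))$, for uniform $x$, have equal moments up to order $r+1$. We subtract their common mean, after which $|V_\pm|\le2$. By (10), it suffices to show that the TV distance between the two data laws tends to zero.

*Gaussian smoothing.* Let Hel denote the Hellinger distance, which dominates TV. We use the standard moment bound for Gaussian mixtures, see [18]. Let $G$ be a standard Gaussian vector with density $g$, and let $\sigma\ge2$. The density of $G+V_\pm/\sigma$ is

$$p_\pm(w)=g(w)\,\mathrm E\exp\big(w\cdot V_\pm/\sigma-|V_\pm|^2/(2\sigma^2)\big)\ge e^{-1/2}g(w),$$

by Jensen's inequality. Expanding the square and integrating gives

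$$\int\frac{(p_+-p_-)^2}{g}=\sum_{j\ge r+2}\frac{\|\mathrm EV_+^{\otimes j}-\mathrm EV_-^{\otimes j}\|^2}{\sigma^{2j}\,j!}.$$

Consequently,

$$\mathrm{Hel}(\sigma G+V_+,\ \sigma G+V_-)=O(\sigma^{-r-2}). \tag{16}$$

*The case $\nu>0$.* The noise contains an independent term $\sigma G$ with $\sigma=\nu m/\max(N,M)$. Replace the $m$ summands of a group one at a time. The triangle inequality and (16) bound the Hellinger distance for one group by $O(m\sigma^{-r-2})$. Squared Hellinger distance is subadditive over independent groups, so the complete data satisfy

$$\mathrm{Hel}^2=O(Tm^2\sigma^{-2r-4}). \tag{17}$$

This is $O(m^{\alpha-2r-2})\to0$, uniformly over the codes.

*The case $\nu=0$.* We show that the group supplies its own Gaussian noise, with $\sigma^2$ of order $m$. In this part, implicit constants may depend on the fixed codes and on $f^\pm$.

Since $r\ge1$, the vectors $V_\pm$ have the same covariance, and their supports span the same subspace. We work in this subspace; if it is trivial, there is nothing to prove. At each replacement, at least $(m-1)/2$ of the other summands have a common sign. Step 1 of Lemma 3 needs only a $C^1$ map on a connected domain whose image lies in no affine hyperplane. It therefore applies to these summands. Up to an exponentially small error, their sum contains, as an independent term, a sum of $\Omega(m)$ uniform vectors on a fixed cube.

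A uniform variable on an interval has the same first $2r+5$ moments as $U+\varepsilon G_1$, for some $\varepsilon>0$, a bounded variable $U$, and an independent standard Gaussian $G_1$. Indeed, the required moments of $U$ solve a triangular system and tend to the uniform moments as $\varepsilon\to0$. A small polynomial perturbation of the uniform density realizes them.

Make this substitution in every coordinate of half of the uniform vectors, using the other half as $W_0$. By (6) with $j=2r+6$, each vector costs $O(m^{-r-3})$ in TV. The total cost is $O(m^{-r-2})$ in TV, and hence $O(m^{-(r+2)/2})$ in Hellinger distance. The sum now contains an independent term $\sigma G$ with $\sigma^2$ of order $m$.

By (16), replacing one $V_+$ by $V_-$ therefore costs $O(\sigma^{-r-2})$, and (17) holds again. Its right side is now $O(m^{\alpha-r})\to0$. This proves (a).

*Proof of (15).* Given $x_0$, choose in module $l=0,\dots,r-1$ the channel centered on the cell containing $q^lx_0$. Call this entry of (14) $a^{(l)}$, and let

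$$\kappa=\prod_l\sin(a^{(l)}/m).$$

There are $J\le N^r$ such kernels.

Suppose that $\kappa(x)>0$, and let $\delta\in[-1/2,1/2]$ be a coordinate of $x-x_0$. Every $q^l\delta$ is within $2/n$ of an integer. If $|q^l\delta|\le2/n$, then $|q^{l+1}\delta|\le1/2$, and so $|q^{l+1}\delta|\le2/n$. By induction, $\kappa$ is supported within distance $2/(nq^{r-1})\le(8/n)^r$ of $x_0$.

Within distance $1/(2n^r)$ of $x_0$, every $a^{(l)}$ is at least $8^{-d}/r$, by (2). Thus

$$\int\kappa\ge n^{-dr}(2\cdot8^drm)^{-r}\ge(N^3m)^{-r}.$$

The expansion of $\kappa$ has $\sum|c_\omega|=1$, $|\omega\cdot\mathbf a|\le1/m$ and $|\omega|^2=r/m^2$. Hence $|\phi(\omega)|^{-m}\le\cos(1/m)^{-m}\le2$ and $\nu^2\lambda^2|\omega|^2\le1$. Now (3) and Lemma 1 give (15).

*Proof of (b).* For $r=0$, take $\hat f=0$. For $\nu>0$ and $r\ge1$, we have $\alpha>2r$, so (15) suffices.

For $\nu=0$, use the kernels $\kappa=\prod_la^{(l)}$, which have the same supports as above. Each $\int f\kappa$ is a moment of order $r+1$ of $(f(x),\mathbf a(x))$, and thus a polynomial in its cumulants of order at most $r+1$. The means are estimated consistently by sample means.

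After centering and division by $\sqrt m$, the vector $(mS_t,\bar{\mathbf a}_t)$ has all moments bounded, uniformly in $m$ and $f$. Its sample cumulants therefore have errors of order $T^{-1/2}$ in probability. For $j\ge2$, a single-point cumulant of order $j$ is $m^{j/2-1}$ times the corresponding cumulant of this vector. It is thus estimated with error of order $m^{(j-2-\alpha)/2}$. This tends to zero for $j\le r+1$, since $\alpha>r-1$.

Clipping the estimates of $\int f\kappa/\int\kappa$ to $[-1,1]$ gives $\eta\to0$, uniformly over $\mathcal F$. Lemma 1 completes the proof. ∎

## 5 Conclusions

For large groups and polynomially many of them, the matrix already computed in correspondence-free associative learning supports the best order of worst-case accuracy that summed B-spline channels allow. Higher-order statistics improve the resolution only logarithmically in the number of groups. Larger gains require more input channels or a different code. In the limit of Theorem 2, nested periodic modules are optimal up to a constant factor.

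The results assume scalar outputs and independent uniform inputs, and we have not optimized computational cost. We have not located the constant at which the transition between (a) and (b) of Theorem 1 takes place. The best joint use of input and output channels, when both numbers grow, also remains open.
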